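# Manifold Stability under Lower Curvature Bounds, Its Optimal Rate and the Distance of Mean Shapes from Singularities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The manifold stability theorem says that a Fréchet mean on a quotient of a Riemannian manifold is regular if regular points carry positive probability. We prove it, without a group action, for all local Fréchet means on finite dimensional spaces with curvature locally bounded below. In fact, every point of the support is reached from the mean by a geodesic along which the tangent cone stays that of the mean, except possibly at the endpoint. We then quantify stability. The volume ratio of the ball of radius $s$ about a mean falls short of that near the data by at most $C\log^2(2/m)/\log(1/s)$, where $m$ is the expected regularity radius of the data. From dimension three on, this rate is optimal in both variables. For quotients of nonnegatively curved manifolds, such as shape spaces, we also find the optimal linear lower bound for the distance of a mean from the singular part.

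## 1 Introduction

Tangent space statistics at a Fréchet mean needs the mean to be a regular point. On a quotient $Q=M/G$ of a complete Riemannian manifold by a proper isometric action, this is guaranteed by *manifold stability*. Huckemann (2012) proved it under restrictions on the mass of the singular part, and Tran Van et al. (2025, Theorem 3.1) removed these restrictions. They lift the data to $M$ and move the lift by the isotropy group of the mean. The cut locus theorem of Le and Barden (2014) on which they rely has since been completed and extended by Lytchak and Huckemann (2025).

Such quotients are special cases of Alexandrov spaces with curvature locally bounded below. In a general Alexandrov space there is no manifold to lift to, and singular points may be dense. First order properties of means are known there: the logarithms of the data lie in a Euclidean factor of the tangent cone and average to zero (Ohta, 2012; Yokota, 2012; Le Gouic et al., 2023). See also Lytchak and Huckemann (2025, Section 7) for uniqueness of geodesics to the data. These results leave the remaining factor of the tangent cone undetermined. For two-point distributions, however, stability follows from the theorem of Petrunin (1998) that tangent cones are constant in the interior of a geodesic.

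We determine the whole tangent cone at a mean of an arbitrary distribution, and obtain manifold stability on all such spaces (Theorem 3.1). The theorem for quotients is a special case (Corollary 3.2).

Where singularities are dense, one also needs to know at which scale a regular point looks regular. Colding and Naber (2012) compare small balls along a geodesic under a Ricci bound, with an error that does not decay with the radius. In our setting we obtain an error that does (Theorem 4.1). It leads to a quantitative stability theorem (Theorem 5.1), whose rate cannot be improved (Theorem 6.1). Finally, we return to quotients and bound the distance of a mean from the singular part, with the best constant (Theorem 7.1).

## 2 Setup

General references are Burago et al. (1992), Burago et al. (2001) and Alexander et al. (2024).

1. $(Q,d)$ is a complete, locally compact length space of finite dimension $n\ge1$, with curvature locally bounded below. A boundary is allowed. Every point has a neighborhood that is a complete Alexandrov space in the restricted metric (a construction of Perelman; see Lebedeva and Nepechiy, 2026, Proposition 1.1). *Geodesics* are shortest and have unit speed. They do not branch.

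2. The tangent cone $T_x$ is the Euclidean cone over the compact space of directions $\Sigma_x$. It is the pointed Gromov–Hausdorff limit of $(Q,d/r,x)$ as $r\to0$. We write $|v-w|$ for its metric and $\langle v,w\rangle=|v||w|\cos\angle(v,w)$. A *logarithm* of $y$ at $x$ is a vector of length $d(x,y)$ in the direction of a geodesic to $y$. The *regular part* is $Q^*=\{x:T_x\cong\mathbb R^n\}$, where $\cong$ denotes isometry, and $Q^0=Q\setminus Q^*$.

3. Write $\Sigma\preceq\Sigma'$ if there is a noncontracting map $\Sigma\to\Sigma'$. A noncontracting self-map of a compact metric space is a surjective isometry, so $\Sigma\preceq\Sigma'\preceq\Sigma$ implies $\Sigma\cong\Sigma'$ for compact spaces. Always $\Sigma_x\preceq\mathbb S^{n-1}$. We use three further facts.

   (a) If $x_i\to x$ and all $\Sigma_{x_i}\cong\Sigma$, then $\Sigma_x\preceq\Sigma$ (Burago et al., 1992, Theorem 7.14).

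   (b) The spaces of directions at interior points of a geodesic are isometric (Petrunin, 1998).

   (c) Some neighborhood of $x$ is homeomorphic to $T_x$, with $x$ going to the apex (Perelman, 1994).

4. Suppose that $B(x,3)$ lies in a complete convex subset of curvature $\ge-1$. The *gradient exponential* $\operatorname{gexp}_x$ of that subset maps every logarithm of one of its points to that point. It is $1$-Lipschitz for the hyperbolic cone metric on $T_x$ (Petrunin, 2007, Section 3). Hence $d(x,\operatorname{gexp}_xv)\le|v|$ and
$$d(\operatorname{gexp}_xv,\operatorname{gexp}_xv')\le(1+R^2)|v-v'|\qquad(|v|,|v'|\le R\le1).\tag{2.1}$$
Moreover, if $w$ is a logarithm of any $y\in Q$ and $|v|\le1$, then
$$d(y,\operatorname{gexp}_xv)^2\le|w|^2-2\langle w,v\rangle+(1+3|w|+|v|)\,|v|^2.\tag{2.2}$$
For $|w|\le1$ this holds even with $|w|$ in place of $3|w|$, because $\operatorname{Hess}d^2\le2(1+d)$ in the hyperbolic plane. For $|w|>1$, apply that case to the point $y'$ at distance $1$ along the geodesic, and use $d(y,z)^2-|w|^2\le|w|(d(y',z)^2-1)$.

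5. Let $\operatorname{vol}$ be $n$-dimensional Hausdorff measure and $\omega_n$ the volume of the Euclidean unit ball. The *volume ratio* is $V(x,r)=\operatorname{vol}B(x,r)/(\omega_nr^n)$. If $Q$ has curvature $\ge-1$, the Bishop–Gromov inequality gives a constant $C=C(n)$ that bounds $V(x,\cdot)$ and its total variation on $(0,1]$. It also gives, for $0<s\le r\le1/2$ and Borel $\zeta\ge0$,
$$V(x,s)\ge V(x,r)-Cr^2,\qquad |V(x,r)-V(x',r)|\le C\,d(x,x')/r,\tag{2.3}$$
$$\int_{B(x,1)}\zeta(d(x,z))\,d\operatorname{vol}(z)\le C\int_0^1\zeta(h)h^{n-1}dh.\tag{2.4}$$

6. Still assume curvature $\ge-1$. Almost every point is regular, and Lipschitz functions have a gradient a.e. (Otsu and Shioya, 1994). For $f_x=d(x,\cdot)^2$ we have $|\nabla f_x|^2=4f_x$ a.e.

   For $0<a<1$, let $H_a(z)$ be the point at distance $a\,d(x,z)$ from $x$ on a geodesic to $z$. Triangle comparison gives
$$d(H_az,H_az')\ge\frac{\sinh aR}{\sinh R}\,d(z,z')\qquad(z,z'\in B(x,R)).\tag{2.5}$$
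So every Lipschitz $\varphi\ge0$ supported in $B(x,R)$ satisfies $\int_{B(x,R)}\varphi\circ H_a\le(\sinh R/\sinh aR)^n\int\varphi$. Differentiating at $a=1$ yields the usual weak Laplacian comparison
$$\mathcal L_x^R(\varphi):=\int\Big(\langle\nabla f_x,\nabla\varphi\rangle+2n(1+R^2)\varphi\Big)\,d\operatorname{vol}\ \ge\ 0.\tag{2.6}$$

7. $Y$ is a random variable on $Q$ with $\mathbb E\,d(o,Y)<\infty$ for some $o\in Q$, and $\operatorname{supp}Y$ is the support of its law. A *(local) Fréchet mean* is a (local) minimizer of
$$F(q)=\mathbb E[d(q,Y)^2-d(o,Y)^2].$$
Sample means correspond to empirical laws.

8. A *Riemannian quotient* is $\pi:M\to Q=M/G$, where a Lie group $G$ acts properly and isometrically on a complete connected Riemannian manifold $M$, and at least one isotropy group $I_p$ is trivial. Unless it is a point, $Q$ satisfies item 1 (Burago et al., 1992, Section 4.6). By the slice theorem, $T_{\pi(p)}=H_pM/I_p$, where $H_pM$ is the normal space of the orbit.

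## 3 Manifold Stability and Tangent Cones

**Theorem 3.1 (Manifold Stability).** *Let $\nu$ be a local Fréchet mean of $Y$. For every $y\in\operatorname{supp}Y\setminus\{\nu\}$ there is a geodesic $\gamma:[0,l]\to Q$ from $\nu$ to $y$ with*
$$\Sigma_{\gamma(t)}\cong\Sigma_\nu\qquad\text{for all }0\le t<l.$$
*Consequently:*

*(i) $\Sigma_y\preceq\Sigma_\nu$ for all $y\in\operatorname{supp}Y$.*

*(ii) If $\operatorname{supp}Y$ meets $Q^*$, in particular if $\mathbb P\{Y\in Q^*\}>0$, then $\nu\in Q^*$.*

*(iii) If $Q$ is a topological manifold near some point of $\operatorname{supp}Y$, then it is so near $\nu$.*

**Corollary 3.2.** *On a Riemannian quotient, $Q^*=\pi\{p:I_p\text{ is trivial}\}$. Thus (ii) contains Theorem 3.1 of Tran Van et al. (2025).*

*Proof.* If $I_p$ is trivial, then $T_{\pi(p)}$ is Euclidean. Otherwise $I_p$ moves some unit vector $v\in H_pM$, by the slice theorem and the density of principal orbits. No unit vector is antipodal to two distinct ones, so the class of $v$ has no antipode in $\Sigma_{\pi(p)}$. ∎

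The theorem is proved after three lemmas. We rescale $Q$ so that item 4 applies at all points of $\bar B(\nu,1)$ and $\nu$ minimizes $F$ on this ball. No rescaling is needed for a Fréchet mean in curvature $\ge-1$.

For $Y\ne\nu$, let $l=d(\nu,Y)$ and let $\gamma$ be a geodesic from $\nu$ to $Y$, with direction $e\in\Sigma_\nu$. For $v\in T_\nu$ with $0<|v|\le1$, let $\Lambda(v)$ be the least nonnegative number with
$$d(Y,\operatorname{gexp}_\nu v)\ge l-\langle e,v\rangle-\Lambda(v)|v|^2.\tag{3.1}$$
This is a variant of the hugging function of Le Gouic et al. (2023). Products with $l$ are read as zero when $Y=\nu$. Parts (i) and (ii) of the next lemma are the first order facts recalled in the introduction.

**Lemma 3.3.**

*(i) Almost surely on $\{Y\ne\nu\}$, $\gamma$ is unique and $e$ has an antipode.*

*(ii) $\mathbb E[l\langle e,v\rangle]=0$ for all $v\in T_\nu$.*

*(iii) $\mathbb E[l\Lambda(v)]\le1+\frac32\mathbb E\,l$ for all $0<|v|\le1$.*

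*Proof.* For $\xi\in\Sigma_\nu$, let $S_y(\xi)$ be the maximum of $\langle w,\xi\rangle$ over all logarithms $w$ of $y$. It is upper semicontinuous in $y$. Minimality and (2.2) give
$$0\le-2r\,\mathbb E S_Y(\xi)+(2+3\mathbb E\,l)r^2\qquad(0<r\le1),$$
so $\mathbb ES_Y(\xi)\le0$.

For any direction $e$, Bishop–Gromov on $\Sigma_\nu$ shows that a ball about $e$ occupies at least the same fraction of the volume as on $\mathbb S^{n-1}$. The fraction is strictly larger, for radii in $(0,\pi)$, if $e$ has no antipode. Hence $\int_{\Sigma_\nu}\langle e,\xi\rangle\,d\xi\ge0$, strictly if $e$ has no antipode. (For $n=1$ this is immediate.)

Therefore $\int S_y\ge0$. For $y\ne\nu$, equality forces the logarithm to be unique and its direction to have an antipode. Fubini's theorem now gives (i), and also $\mathbb ES_Y(\xi)=0$ for a.e. $\xi$. Continuity gives (ii).

For (iii), put $l'=d(Y,\operatorname{gexp}_\nu v)$ and
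$$\delta=l^2-2l\langle e,v\rangle+(2+3l)|v|^2-l'^2.$$
By (2.2), $\delta\ge0$. By (ii) and minimality, $\mathbb E\delta\le(2+3\mathbb E\,l)|v|^2$. Since $l'^2-l^2\le2l(l'-l)+|v|^2$, we also have $\delta\ge2l(l-\langle e,v\rangle-l')$. Thus $\delta\ge2l\Lambda(v)|v|^2$. ∎

For any geodesic $\gamma:[0,l]\to Q$ and $0<\tau\le t<l$, define
$$G_{t,\tau}(z)=d(z,\gamma(t-\tau))^2-\tau^2+2\tau\big(d(z,\gamma(l))-(l-t)\big).$$
This function will serve as a substitute for $d(z,\gamma(t))^2$.

**Lemma 3.4.** *For all $z$, $G_{t,\tau}(z)\ge(d(z,\gamma(t-\tau))-\tau)^2$. If item 4 applies at $\gamma(t)$ and $h=d(z,\gamma(t))\le1$, then*
$$G_{t,\tau}(z)\le\Big(1+h+6\tau+\frac{2\tau}{l-t}\Big)h^2.$$

*Proof.* The first bound follows from $d(z,\gamma(l))\ge l-t+\tau-d(z,\gamma(t-\tau))$.

For the second, let $v$ be a logarithm of $z$ at $\gamma(t)$, and let $a$ be its product with the forward direction of $\gamma$. Its product with the backward direction is $-a$. Use (2.2) twice, the second time with $x-b\le(x^2-b^2)/(2b)$ for $b=l-t$:
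$$d(z,\gamma(t-\tau))^2-\tau^2\le2\tau a+(1+3\tau+h)h^2,$$
$$d(z,\gamma(l))-(l-t)\le-a+\Big(\frac1{l-t}+\frac32\Big)h^2.$$
Add $2\tau$ times the second line to the first. ∎

We return to the geodesic from $\nu$ to $Y\neq\nu$ and discard the null set of Lemma 3.3(i). By the splitting theorem, the line through $e$ is a factor of $T_\nu$. So the translation $w\mapsto w-te$ is an isometry, and $\langle w-te,\xi\rangle=\langle w,\xi\rangle-t\langle e,\xi\rangle$.

For $0<\beta\le1$, fix a nonrandom $\beta$-net $\mathcal N_\beta\subset\Sigma_\nu$ with at most $C(n)\beta^{1-n}$ points. Set
$$\eta_\beta(t,r)=14\Big(\beta^2+t+\frac tl+t\max_{\xi\in\mathcal N_\beta}\Lambda(r\xi)\Big).\tag{3.2}$$

**Lemma 3.5.** *Let $0<r\le t\le\min\{l/4,1/8\}$ and $\eta=\eta_\beta(t,r)$. Let $w$ be a logarithm at $\nu$ of $z\in\bar B(\gamma(t),r)$. Then*

*(i) $|w-te|\le(1+\eta)r$,*

*(ii) $G_{t,t}(z)\ge(1-\eta)r^2$ if $d(z,\gamma(t))=r$.*

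*Proof.* Put $v=w-te$ and choose $\xi\in\mathcal N_\beta$ with $\langle v,\xi\rangle\ge(1-\beta^2/2)|v|$. Let $z'=\operatorname{gexp}_\nu(r\xi)$ and $\Lambda=\Lambda(r\xi)$. The triangle inequality, (3.1), and (2.2) with $|w|\le2t$ give
$$\begin{aligned}
2t\,d(z,Y)&\ge2t\,d(z',Y)-t^2-d(z,z')^2,\\
d(z',Y)&\ge l-r\langle e,\xi\rangle-\Lambda r^2,\\
d(z,z')^2&\le|w|^2-2r\langle w,\xi\rangle+(1+7t)r^2.
\end{aligned}$$
Insert these into $G_{t,t}(z)=|w|^2+t^2-2tl+2t\,d(z,Y)$ to get
$$G_{t,t}(z)\ge2r\langle v,\xi\rangle-(1+7t+2t\Lambda)r^2\ge(2-\beta^2)r|v|-(1+7t+2t\Lambda)r^2.\tag{3.3}$$
Lemma 3.4 gives $G_{t,t}(z)\le(1+7t+4t/l)r^2$. Hence $|v|\le(1+\beta^2+14t+4t/l+2t\Lambda)r$, which proves (i).

In case (ii), (2.1) gives $|v|\ge r/(1+4t^2)\ge(1-t)r$. Insert this into (3.3). ∎

*Proof of Theorem 3.1.* By Lemma 3.3(iii) and Fatou's lemma, almost surely on $\{Y\ne\nu\}$,
$$\liminf_{i\to\infty}\ \max_{\xi\in\mathcal N_{1/k}}\Lambda(\xi/i)<\infty\qquad\text{for all }k\in\mathbb N.$$
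Fix such an outcome. By item 3(b), all interior points of $\gamma$ have the same space of directions $\Sigma$. We show $\Sigma\cong\Sigma_\nu$ by finding noncontracting maps in both directions, as Petrunin (1998) does for interior points. Let $B$ and $B_\nu$ be the closed unit balls of the cones over $\Sigma$ and $\Sigma_\nu$.

Given $\varepsilon>0$, first choose $\beta=1/k$ with $14\beta^2<\varepsilon/2$. Next choose radii $r\to0$ along which the maximum in (3.2) is bounded. Finally choose $t$ so small that $\eta_\beta(t,r)\le\varepsilon$ for all these radii.

Equip $\bar B(\gamma(t),r)$ with the metric $d/r$. By Lemma 3.5(i), $z\mapsto(w-te)/r$ maps this ball into the ball of radius $1+\varepsilon$ in $T_\nu$, and its center to the apex. By (2.1), it shrinks distances by a factor of at most $1+\varepsilon$. As $r\to0$ the domains converge to $B$, which does not depend on $t$. Taking ultralimits as $r\to0$ and then $\varepsilon\to0$ gives a noncontracting map $\alpha:B\to B_\nu$ with $\alpha(0)=0$.

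By item 3(a), $\Sigma_\nu\preceq\Sigma$, and radial extension gives a noncontracting map $\alpha':B_\nu\to B$. Both compositions of $\alpha$ and $\alpha'$ are surjective isometries. Hence so is $\alpha$, and $\Sigma\cong\Sigma_\nu$.

Now let $y\in\operatorname{supp}Y\setminus\{\nu\}$. It is a limit of values of $Y$ just treated. A subsequence of their geodesics converges to a geodesic $\gamma$ from $\nu$ to $y$. Item 3(a) gives $\Sigma_{\gamma(t)}\preceq\Sigma_\nu$ at its interior points. Items 3(a) and 3(b), applied along $\gamma$, give the reverse relation. This proves the main assertion.

Letting $t\to l$ gives (i). If $y\in Q^*$, then $\mathbb S^{n-1}\preceq\Sigma_\nu\preceq\mathbb S^{n-1}$, which gives (ii). If $Q$ is a manifold near $y$, it is so near $\gamma(t)$ for $t$ close to $l$, and item 3(c) gives (iii). ∎

## 4 Volume Ratios along Geodesics

In this section and the next, $Q$ has curvature $\ge-1$ and $D\ge1$. The constants $C,C_0,C_1,L_0$ depend only on $n$ and $D$, and $C$ may change from line to line.

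**Theorem 4.1.** *Let $\gamma:[0,l]\to Q$ be a geodesic with $l\le D$, and let*
$$0<t''-t'\le T\le\min\{t',\,l-t''\},\qquad L\ge L_0,\qquad0<r\le T/L.$$
*Then*
$$V(\gamma(t'),e^{-4L}r)\ge V(\gamma(t''),r)-C/L.\tag{4.1}$$
*More precisely, let $\zeta:(0,r]\to[0,1]$ be Borel, and suppose that $G_{t,t}(z)\ge(1-\zeta(h))h^2$ whenever $t\in[t',t'']$ and $0<h=d(z,\gamma(t))\le r$. Then the error $C/L$ can be replaced by*
$$\frac CL\left(\frac1L\int_{e^{-4L}r}^r\zeta(h)\frac{dh}h+\frac T{l-t''}+\frac1L\right).\tag{4.2}$$

The proof needs a comparison for thin triangles.

**Lemma 4.2.** *Let $f(s)=d(z,\gamma(s))^2$, $a<s<b$ and $f(b)=h^2\le1$. Then*
$$f(s)\ge\frac{b-s}{b-a}f(a)+\frac{s-a}{b-a}f(b)-\Big(1+\frac{h^2}2\Big)(s-a)(b-s).$$

*Proof.* The corresponding function $\tilde f=\tilde d^{\,2}$ in the hyperbolic comparison triangle satisfies $\tilde f\le f$, with equality at $a$ and $b$. Let $\alpha$ be the angle, at the point with parameter $s$, between the base line and the direction to the opposite vertex. That vertex is within $h$ of the line, so $\sinh\tilde d\,\sin\alpha\le\sinh h$. Hence
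$$\tilde f''=2+2(\tilde d\coth\tilde d-1)\sin^2\alpha\le2+\tfrac23\sinh^2h\le2+h^2.\qquad∎$$

*Proof of Theorem 4.1.* By Lemma 3.4, $\zeta\equiv1$ is always admissible, so it suffices to prove the bound (4.2). Put $\tau=T/L$ and take $L_0\ge3D$, so that $3\tau\le1$. For $t\in[t',t'']$ write
$$h=d(\cdot,\gamma(t)),\qquad f=h^2,\qquad g=d(\cdot,\gamma(t-\tau))^2,\qquad G=G_{t,\tau}.$$
Further, set
$$\tilde\zeta=\zeta+\frac T{l-t''},\qquad Z=\frac1L\int_{e^{-4L}r}^r\tilde\zeta(h)\frac{dh}h.$$

**Claim I.** *We have $|G-h^2|\le Ch^2/L$ for $h\le3\tau$, and $|G-h^2|\le C\tilde\zeta(h)h^2/L$ for $0<h\le r$. For $h\ge3\tau$ we have $G\ge r^2$.*

Lemma 3.4 gives the last assertion. It also gives the upper bounds, since $\tau\le D\tau/(l-t'')$. Lemma 4.2 with $(a,s,b)=(0,t-\tau,t)$ gives
$$G\ge\Big(1-\frac\tau t\Big)h^2+\frac\tau t\,G_{t,t}-\frac{\tau t}2h^2.$$
The lower bounds follow from $\tau/t\le1/L$, from $G_{t,t}\ge0$ and from the hypothesis on $\zeta$.

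**Claim II.** *The vector field $X=(\nabla f-\nabla g)/(2\tau)$ satisfies*
$$\partial_tG\ge\langle X,\nabla G\rangle-\tau h^2/2\qquad\text{for a.e. }(t,z)\text{ with }h\le1.$$

Expanding $4f=|\nabla g+2\tau X|^2$ gives $\langle X,\nabla g\rangle=(f-g)/\tau-\tau|X|^2$. Since $d(\cdot,\gamma(l))$ is $1$-Lipschitz,
$$\langle X,\nabla G\rangle\le\frac{f-g}\tau-\tau|X|^2+2\tau|X|\le\frac{f-g}\tau+\tau.$$
Lemma 4.2 on $[t-\tau,t]$, with $s\downarrow t-\tau$, gives $\partial_tg\ge(f-g)/\tau-\tau-\tau h^2/2$. As $\partial_tG=\partial_tg+2\tau$, the claim follows.

We now average volume ratios over a window of radii that moves with $t$. By Claim I, for large $L_0$ there is $\mu=e^{C_1/L}$ with $\mu^n\le2$ and $h/\mu\le\sqrt G\le\mu h$ on $\{h\le3\tau\}$. Define
$$r_t=\frac r4\,e^{-\mu^n(t''-t)/\tau}\in\Big[\frac r4e^{-2L},\frac r4\Big],\qquad\chi(u)=\frac4{L^2}\max\{0,\min\{u,L-u\}\},$$
so that $\int\chi=1$. Let
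$$\Phi_t(x)=\frac1{\omega_n}\int_x^\infty\chi\Big(\log\frac{r_t}\rho\Big)\frac{d\rho}{\rho^{n+1}},$$
and define $\Psi_t$ by the same formula with $\chi'$ in place of $\chi$. Differentiation and integration by parts give
$$\partial_t\Phi_t=\frac{\mu^n}\tau\Psi_t,\qquad\Psi_t(x)=-n\Phi_t(x)-x\Phi_t'(x).\tag{4.3}$$
For $\lambda\in\{1,\mu\}$, Fubini's theorem gives
$$\int\Phi_t(h/\lambda)\,d\operatorname{vol}=\lambda^n\int_0^L\chi(u)\,V(\gamma(t),\lambda r_te^{-u})\,du,\tag{4.4}$$
and likewise for $\Psi_t$ and $\chi'$.

The derivatives $\Phi_t'$ and $\Psi_t'$ vanish outside $[e^{-L}r_t,r_t]$. Their absolute values are at most $CL^{-1}x^{-n-1}$ and $CL^{-2}x^{-n-1}$, respectively. If the interval between $h$ and $\sqrt G$ meets $[e^{-L}r_t,r_t]$, then $e^{-4L}r\le h\le r$. Thus Claim I and (2.4) yield
$$\int|\Phi_t(\sqrt G)-\Phi_t(h)|\le\frac{CZ}L,\qquad\int|\Psi_t(\sqrt G)-\Psi_t(h)|\le\frac{CZ}{L^2},\qquad\int\frac{h^2|\Phi_t'(\sqrt G)|}{\sqrt G}\le C.\tag{4.5}$$
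Put $\varphi=\Phi_t(\sqrt G)$ and $W(t)=\int\varphi\,d\operatorname{vol}$. Since $\Phi_t$ is constant near zero, $\varphi$ is Lipschitz in $(t,z)$. It has compact support, so $W$ is Lipschitz.

**Claim III.** *For a.e. $t$, $W'(t)\le C\tau^{-1}(L^{-3}+ZL^{-2})+C\tau$.*

Since $\Phi_t'\le0$, Claim II, (4.3) and (4.5) give
$$W'(t)\le\frac{\mu^n}\tau\int\Psi_t(h)+\int\langle X,\nabla\varphi\rangle+\frac{CZ}{\tau L^2}+C\tau.$$
We have $0\le\varphi\le\Phi_t(h/\mu)$, and both functions vanish where $h>\tau/2$. Apply (2.6) with $R=2\tau$, to $\varphi$ at $\gamma(t-\tau)$ and to $\Phi_t(h/\mu)-\varphi$ at $\gamma(t)$. With (4.3), this gives
$$\begin{aligned}
\int\langle X,\nabla\varphi\rangle&=\frac{\mathcal L^R_{\gamma(t)}(\varphi)-\mathcal L^R_{\gamma(t-\tau)}(\varphi)}{2\tau}\le\frac{\mathcal L^R_{\gamma(t)}(\Phi_t(h/\mu))}{2\tau}\\
&=-\frac1\tau\int\Psi_t(h/\mu)+4n\tau\int\Phi_t(h/\mu).
\end{aligned}$$
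By (4.4), the last term is at most $C\tau$, and the two terms containing $\Psi_t$ add up to
$$\frac{\mu^n}\tau\int_0^L\chi'(u)\Big(V(\gamma(t),r_te^{-u})-V(\gamma(t),\mu r_te^{-u})\Big)du.$$
The bracket is the difference between a function of $u$ of total variation at most $C$ and its translate by $\log\mu=C_1/L$. So its $L^1$-norm is at most $C/L$. Since $|\chi'|\le4/L^2$, Claim III follows.

Integrate Claim III over $[t',t'']$, which has length at most $L\tau$. Because $T^2\le D^2Z$, we obtain
$$W(t'')-W(t')\le C(L^{-2}+Z/L).$$
Finally, (2.3), (4.4) and (4.5) give
$$W(t'')\ge V(\gamma(t''),r)-Cr^2-CZ/L,\qquad W(t')\le V(\gamma(t'),e^{-4L}r)+Cr^2+CZ/L.$$
As $r\le D/L$, the bound (4.2) follows. ∎

## 5 The Rate of Manifold Stability

For $0<\theta\le1$ define the *regularity radius*
$$\rho_\theta(y)=\sup\{r\in(0,1]:V(x,s)\ge\theta\text{ for all }x\in B(y,r),\ 0<s\le r\},$$
with $\sup\emptyset=0$. It is $1$-Lipschitz. By (2.3) it is positive wherever $\lim_{s\to0}V(y,s)>\theta$, hence on all of $Q^*$ if $\theta<1$.

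**Theorem 5.1 (Quantitative Manifold Stability).** *Let $Q$ have curvature $\ge-1$, and let $\nu$ be a Fréchet mean of $Y$ with $\mathbb E\,d(\nu,Y)\le D$. If*
$$0<m\le\mathbb E\big[\rho_\theta(Y)\,\mathbf 1_{\{d(\nu,Y)\le D\}}\big],$$
*then*
$$V(\nu,s)\ \ge\ \theta-C(n,D)\,\frac{\log^2(2/m)}{\log(1/s)}\qquad\text{for all }0<s<1.$$

*Proof.* Put $K=\log(2/m)\ge\log2$ and $L=\log(1/s)/(17(n+2))$. We may assume $L\ge C_0K^2$ with $C_0$ large, since otherwise the asserted bound is negative for large $C$. Set
$$t_j=2^{-j}m^2/8,\qquad J=\lceil n\log_2L\rceil.$$
For large $C_0$ we have
$$m^2\ge e^{-L/2},\qquad e^{-L}\le t_J/L,\qquad L/J^2\ge L_0.$$
All radii below are at most $e^{-L}$, so the radius condition of Theorem 4.1 holds in Steps 1 and 2.

The event $A=\{\rho_\theta(Y)>m/2,\ l\le D\}$ has probability at least $m/2$. If $l<m/2$ for some outcome in $A$, then $V(\nu,s)\ge\theta$ by the definition of $\rho_\theta$. So assume $l\ge m/2$ on $A$. Then $t_0\le\min\{l/4,1/8\}$ on $A$.

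Let $\mathbb E_A$ denote expectation conditional on $A$. Lemma 3.3(iii) gives $\mathbb E_A\Lambda(v)\le C/m^2$. For $t\le t_0$, write $\eta(t,r)$ for (3.2) with $\beta=(t/m^2)^{1/(n+1)}$. Bounding the maximum by a sum, we get for every nonrandom $r\in(0,1]$
$$\mathbb E_A\,\eta(t,r)\le C\big(\beta^2+\beta^{1-n}t/m^2\big)\le C(t/m^2)^{2/(n+1)}.\tag{5.1}$$
For outcomes in $A$, we now carry the volume bound from $Y$ to $\nu$ along $\gamma$.

*Step 1: reaching $\gamma(t_0)$.* We start from $V(\gamma(l-m/4),e^{-L})\ge\theta$. Cut $[t_0,l-m/4]$ at the points $2^{-i}l$ and $(1-2^{-i})l$, $i\ge1$. There are $k\le CK$ pieces $[t',t'']$, and each is admissible in Theorem 4.1 with $T=\min\{t',l-t''\}\ge t_0$. Apply (4.1) to them in turn, with $L/k\ge L_0$ in place of $L$. This gives
$$V(\gamma(t_0),r_0)\ge\theta-CK^2/L,\qquad r_0=e^{-5L}.$$

*Step 2: reaching $\gamma(t_J)$.* For $1\le j\le J$ let $r_j=r_{j-1}e^{-4L/j^2}$, so that $r_J\ge e^{-12L}$. Apply (4.2) on $[t_j,t_{j-1}]$, with $T=t_j$, radius $r_{j-1}$ and $L/j^2$ in place of $L$. Since (3.2) increases in $t$ for fixed $\beta$, Lemma 3.5(ii) allows the choice $\zeta(h)=\min\{1,\eta(t_{j-1},h)\}$. Also $T/(l-t_{j-1})\le2^{-j}$. Thus (5.1) gives
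$$\mathbb E_A\big[V(\gamma(t_0),r_0)-V(\gamma(t_J),r_J)\big]\le C\sum_{j=1}^J\frac{j^2}L\Big(2^{-2j/(n+1)}+\frac{j^2}L\Big)\le\frac CL.$$

*Step 3: contracting towards $\nu$.* Let $t_*=m^2e^{-17(n+1)L}<t_J$ and $r_*=r_Jt_*/t_J$. Then $e^{-12L}t_*\le r_*\le t_*/L$. Lemma 5.2(i) below and (5.1) give
$$\mathbb E_A\big[V(\gamma(t_J),r_J)-V(\gamma(t_*),r_*)\big]\le C\,2^{-2J/(n+1)}\le C/L.$$

*Step 4: reaching $\nu$.* By (5.1) and Jensen's inequality, $\mathbb E_A\sqrt{\eta(t_*,2t_*)}\le Ce^{-17L}$. Lemma 5.2(ii) therefore gives
$$\mathbb E_A\,V(\gamma(t_*),r_*)-V(\nu,e^{-4L}r_*)\le C/L+Ce^{16L}e^{-17L}\le C/L.$$

Adding the four steps yields $V(\nu,e^{-4L}r_*)\ge\theta-CK^2/L$. Since $s\le e^{-4L}r_*\le e^{-L}$, (2.3) completes the proof. ∎

**Lemma 5.2.** *In the notation of Lemma 3.5, let $0<r\le t\le\min\{l/4,1/8\}$.*

*(i) For $0<a<1$, $V(\gamma(at),ar)\ge V(\gamma(t),r)-C\eta_\beta(t,r)$.*

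*(ii) If $L\ge L_0$ and $r\le t/L$, then*
$$V(\nu,e^{-4L}r)\ge V(\gamma(t),r)-\frac CL-Ce^{4L}\,\frac tr\sqrt{\eta_\beta(t,2t)}.$$

*Proof.* In each part write $\eta$ for the relevant value of $\eta_\beta$. We may assume $\eta\le1$, because $V$ is bounded.

(i) Consider the map $H_a$ centered at $\nu$. By Lemma 3.5(i) and (2.1), it sends $B(\gamma(t),r)$ into $\bar B(\gamma(at),(1+3\eta)ar)$. By (2.5) with $R=2t$, it multiplies distances by at least $a/(1+\eta)$. Hence
$$\operatorname{vol}\bar B(\gamma(at),(1+3\eta)ar)\ge\Big(\frac a{1+\eta}\Big)^n\operatorname{vol}B(\gamma(t),r).$$
By (2.4), reducing the radius on the left to $ar$ costs at most $C\eta(ar)^n$.

(ii) The geodesic $\gamma$ need not extend beyond $\nu$. We replace it by a geodesic with interior points close to both $\gamma(t)$ and $\nu$.

Choose $\xi\in\mathcal N_\beta$ within $\beta$ of the antipode of $e$. Put $q=\operatorname{gexp}_\nu(2t\xi)$, $p=\gamma(2t)$ and $\lambda=d(p,q)$. Then $d(q,\nu)\le2t$, and (3.1) gives $d(q,Y)\ge l+2t-\eta t$. By the triangle inequality,
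$$3t\le\lambda\le4t,\qquad d(q,\gamma(4t))\ge6t-\eta t\ge\lambda+2t-\eta t.$$
Let $\sigma$ be a geodesic from $p$ to $q$, and let $\alpha$ be its angle with the backward direction of $\gamma$. Inequality (2.2) at $p$ gives
$$(\lambda+2t-\eta t)^2\le\lambda^2+4\lambda t\cos\alpha+4t^2(1+14t).$$
So $4\lambda t(1-\cos\alpha)\le16\eta t^2$, and $\alpha\le C\sqrt\eta$. By (2.1),
$$d(\sigma(t),\gamma(t))+d(\sigma(2t),\nu)\le Ct\sqrt\eta.$$
Apply (4.1) to the reverse of $\sigma$, with $t'=\lambda-2t$, $t''=\lambda-t$ and $T=t$. It gives $V(\sigma(2t),e^{-4L}r)\ge V(\sigma(t),r)-C/L$. Move both centers using (2.3). ∎

## 6 Optimality of the Rate

**Theorem 6.1.** *For every $n\ge3$ there are $c,m_0>0$ with the following property. For each $0<m\le m_0$ there is a random variable $Y$ on an $n$-dimensional space of curvature $\ge0$, with a Fréchet mean $\nu$, such that $d(\nu,Y)=1$, $\mathbb E\rho_1(Y)\ge m$ and*
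$$V(\nu,s)\le1-c\,\frac{\log^2(2/m)}{\log(1/s)}\qquad\text{for all }0<s\le e^{-\log^2(2/m)}.$$

We vary the cross sections of a paraboloid slowly. Slowly varying cross sections are a familiar device in examples with lower Ricci bounds (Perelman, 1997; Colding and Naber, 2012).

*Proof.* Let $w$ be smooth, increasing and concave, with $w(t)=t$ on $[0,1/2]$ and $w(t)=\sqrt t$ on $[2,\infty)$. The surface $P=\{t\ge0,\ 0\le y\le\pi\}$ with metric $dt^2+w^2dy^2$ is a convex half of a nonnegatively curved surface of revolution.

Fix a smooth function $a$ with $a(\sigma)=0$ for $\sigma\le1$ and $a(\sigma)=\sigma$ for $\sigma\ge2$. For small $\varepsilon>0$ put
$$\sigma=\log t,\qquad\lambda=-\log\sin y,\qquad S=1+\lambda+a(\sigma)^2,$$
$$u=1-\varepsilon\,\frac{a(\sigma)^2}S,\qquad f=u\,w\sin y.$$
The function $f$ extends by zero to $\partial P$. It is locally Lipschitz, positive in the interior, and has slope at most $1$ on $\partial P$.

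**Claim.** *For small $\varepsilon$, $f$ is concave.*

Let $(H_{ij})$ be its Hessian in the orthonormal frame $\partial_t,w^{-1}\partial_y$. For $\log t\le1$ we have $u=1$, and the Hessian is diagonal with entries $w''\sin y\le0$ and $(w'^2-1)\sin y/w\le0$. For $t\ge2$,
$$H_{11}=-t^{-3/2}\sin y\,\Big(\frac u4-u_{\sigma\sigma}\Big),\qquad H_{12}=\frac{\cos y}t\,(u_\sigma-u_{\sigma\lambda}),$$
$$H_{22}=-t^{-1/2}\left[\sin y\,\Big(u-u_\lambda-\frac u{4t}-\frac{u_\sigma}{2t}\Big)+\frac{\cos^2y}{\sin y}(u_\lambda-u_{\lambda\lambda})\right].$$
The quantities $u-1$, $u_\lambda$, $u_\sigma$ and $u_{\sigma\sigma}$ are uniformly $O(\varepsilon)$. Moreover,
$$u_\lambda=\varepsilon a^2/S^2,\qquad u_{\lambda\lambda}\le0,\qquad|u_\sigma-u_{\sigma\lambda}|\le C\varepsilon|a|/S.$$
So for small $\varepsilon$ both diagonal entries are negative, and
$$H_{11}H_{22}\ge\frac{\cos^2y}{8t^2}\,\frac{\varepsilon a^2}{S^2}\ge H_{12}^2.$$
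This proves the claim. We fix such an $\varepsilon$.

We use the following case of Alexander and Bishop (2004, Theorem 1.2). If a nonnegative, concave, locally Lipschitz function on a base of curvature $\ge0$ vanishes exactly on the boundary and has slope at most $1$ there, then the warped product with a circle of length $2\pi$ has curvature $\ge0$. Thus
$$Q'=(P\times_f\mathbb S^1)\times\mathbb R^{n-3}$$
has curvature $\ge0$.

The axis $\gamma(t)$, given by $y=0$ and the origin of $\mathbb R^{n-3}$, is a ray because $t$ is $1$-Lipschitz. The ball $B(\gamma(0),1/2)$ is Euclidean. Put $R=1/(8m)$, and let $Q$ be $Q'$ with distances divided by $R$. Let $Y$ be uniform on $\{\gamma(0),\gamma(2R)\}$. The midpoint $\nu=\gamma(R)$ is a Fréchet mean, $d(\nu,Y)=1$, and $\mathbb E\rho_1(Y)\ge\frac12\cdot\frac1{4R}=m$.

It remains to estimate the ball of radius $s'=Rs\le1$ about $\nu$ in $Q'$. Since $f$ vanishes at $\nu$, this ball is the same set as in the smooth model with $u\equiv1$. Its volume is the integral of $u$ against the model volume. The model has curvature $\ge0$, so the model volume of the ball is at most $\omega_ns'^n$.

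For large $R$, the model metric on $B(\nu,1)$ is uniformly close to the Euclidean metric in cylindrical coordinates with radial variable $\sqrt R\,y$. So the part of $B(\nu,s')$ where $\sqrt R\sin y\ge s'/4$ has model volume at least $c(n)s'^n$. On that part, $\lambda\le\log(1/s)$ and $\frac12\log R\le a\le2\log R$. Since $\log^2R\le\log(1/s)$, we have there
$$1-u\ge\frac{\varepsilon\log^2R}{24\log(1/s)}.$$
The theorem follows because $2/m=16R$. ∎

## 7 Distance from the Singular Part of Shape Spaces

On quotients the singular part is closed, and one can ask how far from it a mean must be. For $\xi$ uniform on $\mathbb S^{N-1}$, let
$$c_N=\mathbb E|\xi_1|=\frac{\Gamma(N/2)}{\sqrt\pi\,\Gamma((N+1)/2)}\ge\sqrt{\frac2{\pi N}}.$$

**Theorem 7.1.** *Let $Q=M/G$ be a Riemannian quotient with $Q^0\ne\emptyset$, where $M$ has dimension $N$ and nonnegative sectional curvature. Every Fréchet mean $\nu$ of $Y$ satisfies*
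$$d(\nu,Q^0)\ \ge\ c_N\,\mathbb E\,d(Y,Q^0).$$
*For every $N$ the constant is optimal.*

*Proof.* Let $q=\pi(p)\in Q^0$ be nearest to $\nu$. Since $Q$ has curvature $\ge0$, hinge comparison at $\nu$ and Lemma 3.3(ii) give
$$F(q)-F(\nu)\le d(\nu,q)^2.\tag{7.1}$$

For $y\in Q$ choose $v\in T_pM$ with $\pi(\exp_pv)=y$ and $|v|=d(q,y)$. Let $v^0$ be the projection of $v$ onto the fixed space of $I_p$. Then $\pi(\exp_pv^0)\in Q^0$, so Toponogov's theorem gives $|v-v^0|\ge d(y,Q^0)$.

The circumcenter of the convex hull of $I_pv$ lies in that hull and is fixed by $I_p$. So it equals $v^0$, and the circumradius is $|v-v^0|$. Among compact convex sets of given circumradius, segments have the least mean width (Linhart, 1977; see Böröczky and Hug, 2020, Theorem 1.4). For $\xi$ uniform on the unit sphere of $T_pM$, this means
$$\mathbb E_\xi\max_{g\in I_p}\langle gv,\xi\rangle\ge c_N|v-v^0|\ge c_N\,d(y,Q^0).$$
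By Toponogov's theorem again, $d(y,\pi(\exp_pa\xi))\le\min_{g\in I_p}|gv-a\xi|$ for $a\ge0$. Hence
$$\mathbb E_\xi\,d(y,\pi(\exp_pa\xi))^2\le d(y,q)^2-2a\,c_N\,d(y,Q^0)+a^2.$$
Integrate over the law of $Y$ and take $a=c_N\,\mathbb E\,d(Y,Q^0)$. This gives $F(\nu)\le F(q)-a^2$, and (7.1) yields $a\le d(\nu,q)$.

For optimality, let $Y$ be the image in $\mathbb R^N/\{\pm1\}$ of a uniform unit vector. Then $Q^0=\{0\}$ and $d(Y,Q^0)=1$. Up to a constant, $F([x])=|x|^2-2c_N|x|$, which is minimal at $|x|=c_N$. ∎

**Remark 7.2.** Theorem 7.1 applies to singular quotients of pre-shape spheres. These include Kendall's shape spaces, reflection shape spaces, and the reverse labeling reflection shape spaces of Tran Van et al. (2025). For sample means, the right-hand side can be computed from the data before any mean has been found. For one particular quotient, Bures–Wasserstein space, related bounds on the least eigenvalue of a barycenter are given by Altschuler et al. (2021).
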